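\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{condition}[theorem]{Condition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\LL}{\mathcal{L}}

\title{Stochastic Gradient Descent in Continuous Time:\\ A Short Proof of the Central Limit Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient descent in continuous time (SGDCT) fits the drift of an ergodic diffusion while the diffusion is being observed. Sirignano and Spiliopoulos proved a central limit theorem (CLT) for the algorithm, using one argument for strongly convex objective functions and a longer one for non-convex objective functions with a single critical point. This paper gives one short proof for both cases. Subtracting the running average of the noise turns the algorithm into an ordinary differential equation. A Lyapunov function then gives a small polynomial rate of convergence, and linearization doubles the exponent until it reaches $1/2$. The proof needs weaker assumptions than the original, and it yields the $L^p$ convergence rate without convexity.
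\end{abstract}

\section{Introduction}

Suppose that we observe a diffusion in $\R^m$,
\begin{equation}
dX_t=f^*(X_t)\,dt+\sigma\,dW_t ,
\end{equation}
where $W$ is a standard Brownian motion in $\R^m$ and the constant matrix $\sigma$ is known. We wish to approximate the unknown drift $f^*$ by a model $f(\cdot,\theta)$ with $\theta\in\R^k$. The SGDCT algorithm of \cite{SS17} does this online, through the update
\[
d\theta_t=\alpha_t\nabla_\theta f(X_t,\theta_t)(\sigma\sigma^\top)^{-1}\big(dX_t-f(X_t,\theta_t)\,dt\big),
\qquad \alpha_t=\frac{C_\alpha}{C_0+t},
\]
with constants $C_\alpha,C_0>0$. In terms of
\begin{equation}\label{gb}
g(x,\theta)=\tfrac12\big|\sigma^{-1}\big(f(x,\theta)-f^*(x)\big)\big|^2,
\qquad b(x,\theta)=\nabla_\theta f(x,\theta)(\sigma\sigma^\top)^{-1}\sigma ,
\end{equation}
the update reads
\begin{equation}\label{SDE}
d\theta_t=-\alpha_t\nabla_\theta g(X_t,\theta_t)\,dt+\alpha_t\,b(X_t,\theta_t)\,dW_t .
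\end{equation}

Let $\pi$ be the invariant law of $X$, and write $\bar F(\theta)=\int F(x,\theta)\,\pi(dx)$. The objective function is $\bar g$. We collect everything that separates \eqref{SDE} from gradient descent on $\bar g$ into one process $N$, started at zero:
\begin{equation}\label{N}
\begin{aligned}
d\theta_t&=\alpha_t\big(-\nabla\bar g(\theta_t)\,dt+dN_t\big),\\
dN_t&=\big(\nabla\bar g(\theta_t)-\nabla_\theta g(X_t,\theta_t)\big)\,dt+b(X_t,\theta_t)\,dW_t .
\end{aligned}
\end{equation}

The main result of Sirignano and Spiliopoulos \cite{SS20} is that $\sqrt t\,(\theta_t-\theta^*)$ is asymptotically normal, where $\theta^*$ is the only critical point of $\bar g$. They prove this for strongly convex $\bar g$ (Theorem 2.8) and, with less growth allowed in $f$, for non-convex $\bar g$ (Theorem 2.13). In the strongly convex case they also obtain an $L^p$ rate (Theorem 2.7). All references to \cite{SS20} are to its arXiv version.

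\subsection{Contributions of this paper}

We prove these three theorems by a single argument in four steps.
\begin{enumerate}
\item Up to a logarithmic error, $N_t$ is a stochastic integral. In particular it has size $\sqrt t$.
\item The process $\theta_t-\alpha_tN_t$ has differentiable paths and follows the gradient flow of $\bar g$ up to a small error. The ordinary chain rule shows that $\theta_t-\theta^*$ has size $t^{-\gamma}$ in every $L^p$, for \emph{some} $\gamma>0$.
\item The error made by linearizing at $\theta^*$ then has size $t^{-2\gamma}$. So $\gamma$ improves to $\min(2\gamma,1/2)$, and eventually to $1/2$.
\item The same estimate shows that $\theta_t-\theta^*$ is close to an explicit stochastic integral, which is asymptotically normal.
\end{enumerate}

The saving comes from asking so little of the second step. It is the only step that involves the global shape of $\bar g$, and since any exponent will do, convexity is irrelevant.

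Several parts of the proof in \cite{SS20} thus become unnecessary. In the convex case these are the comparison theorem for stochastic differential equations, the It\^o expansion of $|\theta_t-\theta^*|^p$ with its induction on $p$, and the differentiation of Poisson solutions in $\theta$. The separate non-convex argument disappears entirely, and with it the almost sure convergence theorem, the random fundamental solution, the last entrance time and the Borel--Cantelli estimates. Apart from textbook results, we use only the ergodicity of $X$ and the solvability of its Poisson equation without a parameter \cite{PV01}. No result about SGDCT or stochastic approximation is quoted.

\subsection{Literature Review}

Convergence of SGDCT was established in \cite{SS17}, and the theorems reproved here are due to \cite{SS20}. We keep two ideas from \cite{SS20}: treating the fluctuations with a Poisson equation, and applying Duhamel's formula at $\theta^*$. Bourguin, Dhama and Spiliopoulos \cite{BDS} use Malliavin calculus and results of \cite{SS20} to obtain a Wasserstein rate in the CLT. Sharrock, Kantas and Pavliotis \cite{SKP} prove CLTs for related algorithms for particle systems. The CLTs of both papers assume strong convexity.

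The individual devices below have precedents, mostly in discrete time. Telescoping a Poisson solution along frozen parameter values is the method of \cite{BMP}. See \cite{Fort} for its use in a CLT and \cite{PV05} for a version for diffusions. Approximating the error by a weighted sum of the noise goes back at least to Kersting \cite{Kersting}, Walk \cite{Walk} and Ruppert \cite{Ruppert}.

The argument closest to our last two steps is that of Zhang \cite{Zhang}. He sums the noise by parts and uses a preliminary rate to discard the Taylor remainder, with almost sure convergence as a hypothesis. Computing with orders of magnitude in all $L^p$ spaces at once, and representing the error in this sense, follows Gerencs\'er \cite{Gerencser}. Our Lyapunov inequality is a variant of the Polyak--{\L}ojasiewicz inequality, and an inequality of this type is assumed by Polyak and Juditsky \cite{PJ}. What is offered here is the combination of these devices into a short and complete proof.

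\subsection{Organization of Paper}

Section \ref{S:main} gives the conditions and theorems. Section \ref{S:Lp} proves the $L^p$ rate, and Section \ref{S:CLT} deduces the CLT. Section \ref{S:insight} examines the covariance and the learning rate in an example. Appendix \ref{A:prelim} proves two preliminary bounds. Appendix \ref{A:bounded}, which the main proof does not use, treats a variant for bounded models.

\section{Main Results}\label{S:main}

Let $\PP$ be the class of Borel functions $F(x,\theta)$, with scalar, vector or matrix values, for which there are $K,q<\infty$ such that
\begin{equation}\label{P}
|F(x,\theta)|\le K(1+|x|+|\theta|)^q,\qquad
|F(x,\theta)-F(x,\theta')|\le K(1+|x|+|\theta|+|\theta'|)^q\,|\theta-\theta'| .
\end{equation}
This class is closed under sums and products. The particular form \eqref{gb} plays no role, so we state the conditions for equation \eqref{SDE} with general $g$ and $b$.

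\begin{condition}\label{C1}
The matrix $\sigma$ is invertible. The drift $f^*$ is locally Lipschitz and of polynomial growth, and $f^*(x)\cdot x\to-\infty$ as $|x|\to\infty$. The pair $(X_0,\theta_0)$ is independent of $W$ and has moments of all orders.
\end{condition}

\begin{condition}\label{C2}
The functions $g$, $\nabla_\theta g$ and $b$ belong to $\PP$, and $|b(x,\theta)|\le K(1+|x|^q+|\theta|)$.
\end{condition}

\begin{condition}\label{C3}
For some $R>0$ and some almost everywhere positive Borel function $\kappa$,
\[
\theta\cdot\nabla_\theta g(x,\theta)\ge\kappa(x)|\theta|^2\qquad\text{whenever }|\theta|\ge R .
\]
\end{condition}

\begin{condition}\label{C4}
The function $\bar g$ has exactly one critical point $\theta^*$ and is $C^3$ near it. The smallest eigenvalue $\lambda$ of $A=C_\alpha\nabla^2\bar g(\theta^*)$ satisfies $\lambda>1/2$.
\end{condition}

These conditions hold in the setting of each of the three theorems of \cite{SS20}:
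\begin{itemize}
\item Condition \ref{C1} is part of the standing setup there. The drift $f^*$ has H\"older continuous second derivatives, and hence polynomial growth.
\item In both the convex and the non-convex case, $f$, $\nabla_\theta f$ and $\nabla^2_\theta f$ are polynomially bounded and $|\nabla_\theta f|\le K(1+|x|^q+|\theta|)$. This gives Condition \ref{C2}.
\item Condition \ref{C3} is their Condition 2.3.
\item In both cases $\bar g$ is $C^3$, has one critical point, and is strongly convex near it with a constant $C$ such that $CC_\alpha>1$. This gives Condition \ref{C4}, with $\lambda>1$.
\end{itemize}
Their Condition 2.4 and the fourth part of their Condition 2.12 are not needed for our two theorems.

\begin{theorem}\label{T:Lp}
Under Conditions \ref{C1}--\ref{C4}, for every $p\ge1$ there is $K<\infty$ such that
\[
\E|\theta_t-\theta^*|^p\le K(C_0+t)^{-p/2}\qquad\text{for all }t\ge0 .
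\]
\end{theorem}

Let $\LL$ be the generator of $X$. Let $v(\cdot,\theta)$ be the centered solution of polynomial growth (see Appendix \ref{A:Poisson}) of
\begin{equation}\label{v}
\LL v(x,\theta)=\nabla\bar g(\theta)-\nabla_\theta g(x,\theta),
\end{equation}
and put $B=b-(\nabla_xv)\sigma$ and $h=BB^\top$.

\begin{theorem}\label{T:CLT}
Under Conditions \ref{C1}--\ref{C4}, $\sqrt t\,(\theta_t-\theta^*)\overset{d}{\to}\mathcal N(0,\bar\Sigma)$ as $t\to\infty$, where
\begin{equation}\label{Sigma}
\bar\Sigma=C_\alpha^2\int_0^\infty e^{-s(A-I/2)}\,\bar h(\theta^*)\,e^{-s(A-I/2)}\,ds .
\end{equation}
\end{theorem}

This is the covariance computed entry by entry in \cite[(4.9)]{SS20}. The statement of the theorem there has two misprints. It has $I$ in place of $I/2$, as already noted in \cite{BDS}. It also gives $v$ the opposite sign to \eqref{v}, although its proof uses \eqref{v}. Section \ref{S:insight} shows that both corrections are necessary.

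It is remarked in \cite{SS20} that the non-convex CLT does not require Condition \ref{C3} if the model is bounded in $\theta$. The following proposition covers that remark.

\begin{proposition}\label{P:bounded}
In Theorem \ref{T:CLT}, Condition \ref{C3} may be replaced by the following pair of assumptions.
\begin{enumerate}
\item The functions $\nabla_\theta g$ and $b$ satisfy \eqref{P} with both polynomial factors replaced by $(1+|x|)^q$.
\item For some $R_0>0$ and every $i$, we have $(\theta^i-\theta^{*i})\,\partial_i\bar g(\theta)>0$ whenever $|\theta^i-\theta^{*i}|>R_0$.
\end{enumerate}
\end{proposition}

We end this section with notation for the proofs. We shift the clock by $C_0$, so that time starts at $t_0=C_0$ and $\alpha_t=C_\alpha/t$. We write $Y_t=\theta_t-\theta^*$ and $\ell_t=\log(2+t)$. The constants $K$ and $q$ may differ between occurrences. For a process $Z$ and a positive deterministic function $r$,
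\[
Z_t=\OO(r_t)\qquad\text{means}\qquad \sup_{t\ge t_0}\,\E|Z_t/r_t|^p<\infty\quad\text{for every }p\ge1 .
\]
Appendix \ref{A:moments} shows that $X_t=\OO(1)$ and $\theta_t=\OO(1)$. The measure $\pi$ has a density and moments of all orders, so $\nabla\bar g=\overline{\nabla_\theta g}\in\PP$. We use two rules throughout.
\begin{itemize}
\item[(R1)] By H\"older's inequality, $\OO(r_t)\,\OO(r'_t)=\OO(r_tr'_t)$. In particular, let $F\in\PP$ and let $\eta_t,\eta'_t=\OO(1)$ with $\eta_t-\eta_t'=\OO(r_t)$. Then $F(X_t,\eta_t)=\OO(1)$ and $F(X_t,\eta_t)-F(X_t,\eta'_t)=\OO(r_t)$.
\item[(R2)] Let $Z_t=\OO(r_t)$ be progressively measurable. By the Minkowski and Burkholder--Davis--Gundy inequalities, uniformly in $a\in[t_0,t]$,
\[
\int_a^tZ_s\,ds=\OO\Big(\int_a^tr_s\,ds\Big),\qquad
\int_a^tZ_s\,dW_s=\OO\Big(\Big(\int_a^tr_s^2\,ds\Big)^{1/2}\Big).
\]
\end{itemize}

\section{Proof of the $L^p$ convergence rate}\label{S:Lp}

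We begin with the fluctuations caused by $X$.

\begin{lemma}\label{L:fluct}
Let $F\in\PP$ with $\bar F\equiv0$, and let $u$ be the centered solution of $\LL u=F$. Then
\[
\int_{t_0}^tF(X_s,\theta_s)\,ds=-\int_{t_0}^t\nabla_xu(X_s,\theta_s)\,\sigma\,dW_s+\OO(\ell_t).
\]
\end{lemma}

\begin{proof}
By Lemma \ref{L:Poisson}, $u$ and $\nabla_xu$ belong to $\PP$. Put $t_n=t_0+n$, and let $\eta_t=\theta_{t_n}$ for $t_n\le t<t_{n+1}$. By \eqref{SDE} and (R2), $\theta_t-\theta_{t_n}=\OO(1/t)$ for $t_n\le t\le t_{n+1}$, uniformly in $n$.

On $[t_n,t_{n+1}]$ apply It\^o's formula to the function $u(\cdot,\theta_{t_n})$, which is fixed given the past at time $t_n$. Summing over $n$ gives
\begin{multline*}
\int_{t_0}^tF(X_s,\eta_s)\,ds+\int_{t_0}^t\nabla_xu(X_s,\eta_s)\,\sigma\,dW_s\\
=u(X_t,\eta_t)-u(X_{t_0},\theta_{t_0})-\sum_{t_0<t_n\le t}\big[u(X_{t_n},\theta_{t_n})-u(X_{t_n},\theta_{t_{n-1}})\big].
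\end{multline*}
By (R1), the two boundary terms are $\OO(1)$ and the $n$th summand is $\OO(1/t_n)$. So the right side is $\OO(\ell_t)$. Replacing $\eta_s$ by $\theta_s$ on the left changes each integrand by $\OO(1/s)$, and hence each integral by $\OO(\ell_t)$.
\end{proof}

Taking $F=\nabla\bar g-\nabla_\theta g$, so that $u=v$, we obtain
\begin{equation}\label{Nbound}
N_t=\int_{t_0}^tB(X_s,\theta_s)\,dW_s+\OO(\ell_t)=\OO(t^{1/2}).
\end{equation}

The second lemma concerns linear equations. For $r>0$ and a matrix $\Lambda$, we write $r^\Lambda=e^{\Lambda\log r}$.

\begin{lemma}\label{L:linear}
Let $\Lambda$ be a symmetric matrix whose eigenvalues all exceed $\gamma$. Let $D$ and $S$ be continuous semimartingales such that $D_{t_0}$ has moments of all orders and
\[
t\,dD_t=(-\Lambda D_t+\rho_t)\,dt+dS_t,\qquad \rho_t=\OO(t^{-\gamma}),\qquad S_t=\OO(t^{1-\gamma}).
\]
Then $D_t=\OO(t^{-\gamma})$.
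\end{lemma}

\begin{proof}
The process $z_t=D_t-S_t/t$ solves the ordinary differential equation $t\dot z_t=-\Lambda z_t+e_t$, where $e_t=\rho_t+(I-\Lambda)S_t/t=\OO(t^{-\gamma})$. Hence
\[
z_t=(t_0/t)^\Lambda z_{t_0}+\int_{t_0}^t(s/t)^\Lambda\,e_s\,\frac{ds}s .
\]
If $a>\gamma$ is the smallest eigenvalue of $\Lambda$, then $(s/t)^\Lambda$ has operator norm $(s/t)^a$. The claim follows from (R2), since $\int_{t_0}^t(s/t)^as^{-\gamma-1}ds\le t^{-\gamma}/(a-\gamma)$.
\end{proof}

The third lemma is deterministic, and it takes the place of convexity. For an integer $n\ge3$, define the $C^2$ function $\psi(\theta)=(|\theta|^2-R^2)_+^n$. By Condition \ref{C3},
\begin{equation}\label{psi}
\nabla\psi(\theta)\cdot\nabla_\theta g(x,\theta)\ge\kappa(x)\psi(\theta)\ge0\qquad\text{for all $\theta$, whenever }\kappa(x)>0 .
\end{equation}

\begin{lemma}\label{L:Lyap}
There are $\mu\in(0,1/2)$ and a $C^1$ function $U$, with $U$ and $\nabla U$ of polynomial growth, such that for all $\theta$,
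\[
U(\theta)\ge\mu|\theta-\theta^*|^2,\qquad C_\alpha\nabla U(\theta)\cdot\nabla\bar g(\theta)\ge\mu\,U(\theta).
\]
\end{lemma}

\begin{proof}
Since $\pi$ has a density, $\bar\kappa>0$. Averaging Condition \ref{C3} gives $\theta\cdot\nabla\bar g(\theta)>0$ for $|\theta|\ge R$. Hence $|\theta^*|<R$, and $\bar g$ attains its minimum. Every minimizer is a critical point, so $\bar g(\theta)>\bar g(\theta^*)$ for $\theta\ne\theta^*$.

Choose $n$ so large that $\bar g/\psi\to0$ at infinity, and set $U=\bar g-\bar g(\theta^*)+\psi$. Averaging \eqref{psi} gives $\nabla U\cdot\nabla\bar g\ge|\nabla\bar g|^2+\bar\kappa\psi$. It therefore suffices to bound the two ratios
\[
\frac{U}{|\theta-\theta^*|^2}\qquad\text{and}\qquad\frac{|\nabla\bar g|^2+\bar\kappa\psi}{U}
\]
away from zero. Near $\theta^*$ we have $\psi=0$, and both $U$ and $|\nabla\bar g|^2$ are comparable to $|\theta-\theta^*|^2$ because the Hessian is positive definite. At infinity, $U/\psi\to1$. On the compact region in between, both ratios are continuous and positive.
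\end{proof}

\begin{proof}[Proof of Theorem \ref{T:Lp}]
\emph{A first rate.} Let $\xi_t=C_\alpha N_t/t$ and $z_t=\theta_t-\xi_t$. By \eqref{Nbound}, $\xi_t=\OO(t^{-1/2})$ and $z_t=\OO(1)$. By \eqref{N}, $z$ has $C^1$ paths and
\[
t\dot z_t=-C_\alpha\nabla\bar g(\theta_t)+\xi_t=-C_\alpha\nabla\bar g(z_t)+e_t ,
\]
where $e_t=\OO(t^{-1/2})$ by (R1). Lemma \ref{L:Lyap} now gives
\[
\frac d{dt}\big(t^\mu U(z_t)\big)\le t^{\mu-1}\,\nabla U(z_t)\cdot e_t=\OO(t^{\mu-3/2}).
\]
Since $\mu<1/2$ and $U\ge0$, integration gives $U(z_t)=\OO(t^{-\mu})$. Therefore $z_t-\theta^*=\OO(t^{-\mu/2})$, and so $Y_t=\OO(t^{-\mu/2})$.

\emph{Doubling the exponent.} Write \eqref{N} as
\begin{equation}\label{lin}
t\,dY_t=(-AY_t+\rho_t)\,dt+C_\alpha\,dN_t,\qquad \rho_t=AY_t-C_\alpha\nabla\bar g(\theta_t).
\end{equation}
By Taylor's formula near $\theta^*$, and polynomial growth away from it,
\begin{equation}\label{rho}
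|\rho_t|\le K(1+|\theta_t|)^q\,|Y_t|^2 .
\end{equation}
Suppose that $Y_t=\OO(t^{-\gamma})$. Then $\rho_t=\OO(t^{-2\gamma})$. Since $N_t=\OO(t^{1/2})$ and $\lambda>1/2$, Lemma \ref{L:linear} gives $Y_t=\OO(t^{-\min(2\gamma,1/2)})$. Starting from $\gamma=\mu/2$, finitely many repetitions give $Y_t=\OO(t^{-1/2})$, which is the theorem.
\end{proof}

\section{Proof of the Central Limit Theorem}\label{S:CLT}

Define
\[
M_t=\int_{t_0}^tB(X_s,\theta^*)\,dW_s,\qquad
\Gamma_t=C_\alpha\int_{t_0}^t(s/t)^A\,\frac{dM_s}{s},
\]
so that $t\,d\Gamma_t=-A\Gamma_t\,dt+C_\alpha\,dM_t$. Subtracting this from \eqref{lin} gives
\[
t\,d(Y_t-\Gamma_t)=\big(-A(Y_t-\Gamma_t)+\rho_t\big)\,dt+C_\alpha\,d(N_t-M_t).
\]
By Theorem \ref{T:Lp} and \eqref{rho}, $\rho_t=\OO(1/t)$. By Theorem \ref{T:Lp} and (R1), $B(X_s,\theta_s)-B(X_s,\theta^*)=\OO(s^{-1/2})$, so \eqref{Nbound} and (R2) give $N_t-M_t=\OO(\ell_t)$. Lemma \ref{L:linear} therefore yields
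\begin{equation}\label{rep}
Y_t=\Gamma_t+\OO(t^{-\gamma})\qquad\text{for every }\gamma<\min(1,\lambda).
\end{equation}
We may take $\gamma>1/2$, so it remains to find the limit law of $\sqrt t\,\Gamma_t$.

Use orthonormal coordinates in which $A=\operatorname{diag}(a_1,\dots,a_k)$. For fixed $t$, the vector $\sqrt t\,\Gamma_t$ is an It\^o integral over $[t_0,t]$. Its quadratic covariation matrix $\Sigma_t$ has entries
\[
\Sigma_t^{ij}=C_\alpha^2\,t^{-\beta}\int_{t_0}^ts^{\beta-1}h_{ij}(X_s,\theta^*)\,ds,
\qquad\beta=a_i+a_j-1>0 .
\]
Let $S_t=\int_{t_0}^t\big(h_{ij}(X_s,\theta^*)-\bar h_{ij}(\theta^*)\big)ds$, which is $\OO(t^{1/2})$ by Lemma \ref{L:fluct}. The process $D_t=t^{-\beta}\int_{t_0}^ts^{\beta-1}dS_s$ solves $t\,dD_t=-\beta D_t\,dt+dS_t$. By Lemma \ref{L:linear}, $D_t=\OO(t^{-\gamma})$ for $0<\gamma<\min(\beta,1/2)$. Hence, in probability,
\[
\Sigma^{ij}_t=C_\alpha^2D_t+C_\alpha^2\,\bar h_{ij}(\theta^*)\,\frac{1-(t_0/t)^\beta}{\beta}
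\;\longrightarrow\;\frac{C_\alpha^2\,\bar h_{ij}(\theta^*)}{a_i+a_j-1}=\bar\Sigma_{ij}.
\]

We finish with the standard argument for stochastic integrals. Fix $\zeta\in\R^k$. By the Dambis--Dubins--Schwarz theorem, for each $t$ there is a Brownian motion $w^{(t)}$, possibly on an enlarged space, such that $\zeta\cdot\sqrt t\,\Gamma_t=w^{(t)}(\zeta^\top\Sigma_t\zeta)$. Brownian paths are continuous and the law of $w^{(t)}$ does not depend on $t$. So $w^{(t)}(\zeta^\top\Sigma_t\zeta)-w^{(t)}(\zeta^\top\bar\Sigma\zeta)\to0$ in probability, and $\zeta\cdot\sqrt t\,\Gamma_t\overset{d}{\to}\mathcal N(0,\zeta^\top\bar\Sigma\zeta)$. As $\zeta$ is arbitrary, Theorem \ref{T:CLT} follows from \eqref{rep}. \qed

\section{Convergence Analysis and Insights}\label{S:insight}

The proof shows why convex and non-convex objective functions have the same rate. Flat regions of $\bar g$ make $\mu$ small. This increases the number of doublings and the constants, but the final exponent depends only on the Hessian at $\theta^*$.

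An example illustrates the condition $\lambda>1/2$ and formula \eqref{Sigma}. Take $m=k=1$, $\sigma=1$, $f^*(x)=-x$ and $f(x,\theta)=\theta-x+\varepsilon\sin x$. Then $\pi=\mathcal N(0,1/2)$, $\nabla\bar g(\theta)=\theta$, $b=1$ and $A=C_\alpha$. The hypotheses of \cite{SS20} hold when $C_\alpha>1$.

For $\varepsilon=0$ and a deterministic initial value, $\theta_t$ is Gaussian and
\[
t\operatorname{Var}\theta_t=C_\alpha^2\,t^{1-2C_\alpha}\int_{t_0}^ts^{2C_\alpha-2}\,ds .
\]
This diverges if $C_\alpha\le1/2$, so the threshold $1/2$ in Condition \ref{C4} cannot be lowered. Otherwise it tends to $C_\alpha^2/(2C_\alpha-1)$, in agreement with \eqref{Sigma}. With $I$ in place of $I/2$, the formula would give $C_\alpha^2/(2C_\alpha-2)$.

For general $\varepsilon$, equation \eqref{v} gives $v'(x)=\varepsilon\int_0^\infty e^{-s}(P_s\cos)(x)\,ds$, where $P_s$ is the semigroup of $X$. The $\pi$-mean of $v'$ is $\varepsilon e^{-1/4}$, and so
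\[
\bar h=1-2\varepsilon e^{-1/4}+\int (v')^2\,d\pi .
\]
Reversing the sign of $v$ would therefore change the limiting variance.

\section{Conclusion}

The $L^p$ rate and the CLT for SGDCT follow from a bound on the accumulated noise, a Lyapunov inequality, and an estimate for a linear equation. None of the three uses convexity. The argument does use the learning rate $C_\alpha/(C_0+t)$, which is the one assumed in the main theorems of \cite{SS20}. We have not considered the extension to other learning rates that is stated there without proof.

\appendix

\section{Preliminary Estimates}\label{A:prelim}

We quote two facts about $X$ from Pardoux and Veretennikov \cite[Proposition 1 and Theorem 1]{PV01}. The first is also restated in \cite[Proposition 1]{PV05}. Both hold under Condition \ref{C1}.
\begin{itemize}
\item[(F1)] The process $X$ has a unique invariant law $\pi$, which has moments of all orders. For every $n$ there are $K$ and $n'$ such that the transition kernel satisfies, for all $s\ge0$ and all $x$,
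\[
\int|y|^nP_s(x,dy)+(1+s)^n\,\|P_s(x,\cdot)-\pi\|_{TV}\le K(1+|x|)^{n'} .
\]
\item[(F2)] Let $\phi$ be a Borel function of polynomial growth with $\bar\phi=0$. Then $u=-\int_0^\infty P_s\phi\,ds$ lies in $W^{2,p}_{\rm loc}$ for every $p\in(1,\infty)$. In this class it is the only solution of $\LL u=\phi$ with polynomial growth and $\bar u=0$.
\end{itemize}
Such a function $u$ is $C^1$ by Sobolev embedding, and It\^o's formula holds for $u(X_t)$ \cite[Section 2.10]{Krylov}. Since $\sigma$ is invertible, $P_s(x,\cdot)$ has a density for $s>0$, and hence so does $\pi$.

\subsection{Moment bounds}\label{A:moments}

By (F1), $X_t=\OO(1)$. The coefficients of \eqref{SDE} are locally Lipschitz in $\theta$, so there is a unique solution up to a possible explosion time.

\begin{lemma}
Under Conditions \ref{C1}--\ref{C3}, the solution does not explode and $\theta_t=\OO(1)$.
\end{lemma}

\begin{proof}
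Fix $n\ge3$ and apply It\^o's formula to $\psi(\theta_t)=(|\theta_t|^2-R^2)^n_+$ up to the time $\tau_j=\inf\{t:|\theta_t|\ge j\}$. Almost surely $\kappa(X_t)>0$ for almost every $t$, so the first-order drift term is nonpositive by \eqref{psi}. For the second-order term, Condition \ref{C2} and Young's inequality give
\[
|\nabla^2\psi|\,|b|^2\le K(1+|\theta|)^{2n-2}(1+|x|^q+|\theta|)^2\le K\big(1+|x|^{2nq}+\psi\big).
\]
Taking expectations and using $X_t=\OO(1)$,
\[
\E\psi(\theta_{t\wedge\tau_j})\le\E\psi(\theta_{t_0})+K\int_{t_0}^t\big(1+\E\psi(\theta_{s\wedge\tau_j})\big)\frac{ds}{s^2}.
\]
Since $s^{-2}$ is integrable, Gronwall's lemma bounds the left side uniformly in $t$ and $j$. Hence $\tau_j\to\infty$ almost surely, and Fatou's lemma gives $\sup_t\E|\theta_t|^{2n}<\infty$.
\end{proof}

\subsection{Poisson PDE}\label{A:Poisson}

The operator $\LL$ does not depend on $\theta$, so Lipschitz dependence on the parameter follows from linearity.

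\begin{lemma}\label{L:Poisson}
Let $F\in\PP$ with $\bar F\equiv0$, and let $u(\cdot,\theta)$ be the solution of $\LL u=F(\cdot,\theta)$ given by {\rm(F2)}. Then $u$ and $\nabla_xu$ belong to $\PP$.
\end{lemma}

\begin{proof}
First let $u$ correspond to a single function $\phi$ with $\bar\phi=0$ and $|\phi(x)|\le(1+|x|)^q$. By the Cauchy--Schwarz inequality and (F1),
\[
|P_s\phi(x)|\le\big(P_s(\phi^2)(x)+\overline{\phi^2}\,\big)^{1/2}\,\|P_s(x,\cdot)-\pi\|_{TV}^{1/2}\le K(1+|x|)^{q'}(1+s)^{-2}.
\]
So $|u(x)|\le K(1+|x|)^{q'}$.

Let $r=(1+\sup_{|y-x|\le1}|f^*(y)|)^{-1}$. On the unit ball, $y\mapsto u(x+ry)$ solves an equation with the same second-order part as $\LL$, with drift bounded by $1$, and with right side $r^2\phi(x+ry)$. The interior $W^{2,p}$ estimate \cite[Theorem 9.11]{GT} with $p>m$ and Sobolev embedding give $r|\nabla u(x)|\le K\sup_{|y-x|\le1}(|u(y)|+|\phi(y)|)$. Since $f^*$ has polynomial growth,
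\begin{equation}\label{ubound}
|u(x)|+|\nabla u(x)|\le K(1+|x|)^{q''},
\end{equation}
where $K$ and $q''$ depend on $\phi$ only through $q$. To conclude, apply \eqref{ubound} to the components of
\[
\frac{F(\cdot,\theta)}{K(1+|\theta|)^q}\qquad\text{and}\qquad
\frac{F(\cdot,\theta)-F(\cdot,\theta')}{K(1+|\theta|+|\theta'|)^q\,|\theta-\theta'|},
\]
with $K$ and $q$ as in \eqref{P}.
\end{proof}

\section{Proof of Proposition \ref{P:bounded} for Bounded Models}\label{A:bounded}

We first show that the paths of $\theta_t$ are bounded. Under the first assumption there is no explosion, and by \eqref{ubound} the bounds on $v$ and $\nabla_xv$ are also uniform in $\theta$. The proof of \eqref{Nbound} then needs no moments of $\theta_t$, so $N_t=\OO(t^{1/2})$. The oscillation of $N$ over $[t_n,t_{n+1}]$ is $\OO(1)$ by the Burkholder--Davis--Gundy inequality. Therefore
\[
\E\sup_t|N_t/t|^4\le K\sum_nt_n^{-2}<\infty,\qquad \E\int_{t_0}^\infty|N_s|\,s^{-2}\,ds<\infty .
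\]
It follows that $J_t=\int_{t_0}^t\alpha_s\,dN_s=C_\alpha\big(N_t/t+\int_{t_0}^tN_ss^{-2}ds\big)$ is almost surely bounded. By \eqref{N} and the second assumption, $Y^i-J^i$ decreases while $Y^i>R_0$ and increases while $Y^i<-R_0$. Thus, almost surely,
\[
\sup_t|Y^i_t|\le\max(R_0,|Y^i_{t_0}|)+2\sup_t|J_t|<\infty .
\]

For $r>R_0$, and with $q$ as in the first assumption, define
\[
g_r(x,\theta)=g(x,\theta)+(1+|x|)^q\sum_{i=1}^k\big(|\theta^i-\theta^{*i}|-r\big)_+^4 .
\]
The pair $(g_r,b)$ satisfies Condition \ref{C2}. It satisfies Condition \ref{C3} with $\kappa=1$, because the quartic term dominates for large $|\theta|$, uniformly in $x$. If $|\theta^i-\theta^{*i}|>r$, then $\partial_i\bar g$ and the $i$th partial derivative of the added term have the same sign. So no new critical point appears, and Condition \ref{C4} holds.

Theorem \ref{T:CLT} thus applies to \eqref{SDE} with $g_r$ in place of $g$. The covariance is still $\bar\Sigma$, since $g_r=g$ for $\theta$ near $\theta^*$. By pathwise uniqueness, the modified process equals $\theta_t$ for all $t$ on the event $\{\sup_t|Y_t|<r\}$. The probability of this event tends to $1$ as $r\to\infty$, which proves the proposition. \qed

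\end{document}
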